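\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Threshold for Order Determination under Spherical Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how weak the signal in a sample of large matrices or tensors can be before its latent dimension can no longer be recovered. The noise is spherical in each mode and need not be Gaussian or elliptical, or have any moments. For $n$ matrix observations, the critical normalized signal eigenvalue is $(nJ)^{-1/2}$, where $J$ is an explicit functional of the singular value distribution of the noise. Above this level, one estimator, which uses no knowledge of the noise, is consistent under every spherical noise with a limiting spectrum. It also controls the probability of overestimation in finite samples. Below this level no estimator is consistent, even if the noise law is known, provided that the noise has a Gaussian component and $n$ grows faster than the number of rows. The scatter matrices of the higher-order singular value decomposition (HOSVD) can require an arbitrarily large multiple of the critical sample size. For tensors of any order and larger samples, we identify the threshold in terms of a second-order Fisher information.
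\end{abstract}

\section{Introduction}

\subsection{Tensor data and spherical noise}

To compress a sample of images, one must decide how many directions to keep in each mode. Radoji\v{c}i\'c, Lietz\'en, Nordhausen and Virta \cite{RLNV} formulated this as the estimation of the dimensions of a random core tensor observed in \emph{tensor spherical} noise, whose law is unchanged by rotating any mode. This class is much larger than its elliptical subclass. For matrices, it prescribes uniformly distributed singular vectors and leaves the joint law of the singular values arbitrary \cite{Dawid}. Each image may thus have its own randomly oriented clutter, with any spectrum.

The consistency theorem of \cite{RLNV} concerns Gaussian noise and fixed dimensions. Its authors leave open a high-dimensional theory and a test for the latent dimension. We study the question behind both: for a given spherical noise, how weak may the signal be, and which procedure reaches that limit?

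\subsection{Spectral thresholds}

In Gaussian noise, a spike separates from the noise eigenvalues only above the Baik--Ben Arous--P\'ech\'e threshold \cite{BBP}, and below it no test is consistent \cite{OMH}. The corresponding transition for the HOSVD \cite{HOSVD} is known \cite{BHH,LCC}. If the noise has independent non-Gaussian entries, an entrywise transformation lowers the threshold by a factor governed by the Fisher information \cite{PWBM,JCL}. Spherical noise does not have independent entries unless it is Gaussian, so these results do not apply here.

Rotationally invariant noise has been studied for a single spiked matrix, for which the outlier transition \cite{BGN} and limits of estimation \cite{BCMS,Chen26} are available. Sharp thresholds for several views are known in Wigner noise \cite{YSL}. We are not aware of an earlier sharp threshold for a sample of matrices with general spherical noise.

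\subsection{Order determination}

The ladle and augmentation estimators \cite{LuoLi16,LuoLi21}, and their tensor versions \cite{RLNV}, work with a scatter matrix averaged over the sample. For Gaussian vectors, \cite{RV} gives an augmentation estimator that is consistent in high dimensions above the spectral threshold. Robust and efficient methods designed for elliptical data \cite{HP,YLZF} first give each observation a scalar weight. We show that under spherical noise the optimal procedure gives a separate weight to every \emph{singular vector} of every observation. These weights can be computed from the singular values of that observation alone.

\subsection{Relation to previous work}

The main contributions are as follows.
\begin{itemize}
\item[(i)] We construct an estimator that is a finite-sample lower confidence bound for the latent dimension under every spherical noise (Theorem~\ref{thm:level}). It is consistent above an explicit threshold, with no moment or density assumption on the noise (Theorem~\ref{thm:upper}).
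\item[(ii)] For tensors of any order, when the noise has a Gaussian component, we express the exact threshold through a Fisher information (Theorem~\ref{thm:fisher}).
\item[(iii)] For matrices, we show that this information depends asymptotically only on the spectral distribution of the noise (Theorem~\ref{thm:limit}). The estimator in (i) therefore attains the optimal threshold for each such noise law (Corollary~\ref{cor:main}).
\end{itemize}

The plan of applying a score before taking eigenvectors, and matching it with a second moment bound, follows \cite{PWBM}. Our information functional is a rectangular, second-order relative of Voiculescu's free Fisher information \cite{Voi}. We estimate its score in the spirit of score matching \cite{Hyv}. Validation of eigenvectors on held-out data appears in \cite{CRRY}. The proof of (iii) uses the eigenvector dynamics of \cite{Bru,BY}.

\subsection{Organization of the manuscript}

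Section~\ref{sec:model} gives the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:opt} establishes optimality, Section~\ref{sec:ex} compares the threshold with that of the HOSVD, and Section~\ref{sec:disc} discusses limitations. Notation and standard facts are in Appendix~\ref{app:not}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Model}\label{sec:model}

Let $m\ge2$. We observe $n$ independent copies of the centered tensor
\begin{equation}\label{eq:model}
\mathcal X=\mathcal Z\times_{j=1}^m U_j+\mathcal E\in\R^{p_1\times\cdots\times p_m}.
\end{equation}
The matrices $U_j\in\R^{p_j\times d_j}$ have orthonormal columns. The core $\mathcal Z$ has mean zero, and its flattenings have positive definite second moments $\E(\mathcal Z_j\mathcal Z_j')$. The noise is independent of the core, and $\mathcal E\times_{j=1}^mO_j$ has the law of $\mathcal E$ for all orthogonal $O_1,\dots,O_m$. Pure noise has latent dimensions zero.

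Fix a mode $k$ and write $p=p_k$, $\rho=\prod_{j\ne k}p_j$, $d=d_k$ and $U=U_k$. The normalized $p\times\rho$ flattening of \eqref{eq:model} is
\[
Y=\rho^{-1/2}\mathcal X_k=Z+N,\qquad N=\rho^{-1/2}\mathcal E_k .
\]
Let $\theta_1\ge\dots\ge\theta_d$ be the positive eigenvalues of $\Theta=\E(ZZ')$. They are the eigenvalues of $\E(\mathcal Z_k\mathcal Z_k')$ divided by $\rho$. We take the columns $u_1,\dots,u_d$ of $U$ to be corresponding eigenvectors. For a $p\times\rho$ matrix $Y$, let $\mu_Y$ be the empirical distribution of the eigenvalues of $YY'$.

In asymptotic statements, the dimensions and distributions depend on $n$.

\begin{assumption}\label{ass:noise}
As $n\to\infty$, we have $p\to\infty$ and $p/\rho\to\gamma\in(0,\infty)$. The measure $\mu_N$ converges in distribution, in the weak topology, to a possibly random probability measure $\mu$ on $[0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:signal}
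The dimension $d$ is fixed and $\E\|Z\|_F^4=O(1/n)$.
\end{assumption}

The shape condition covers the spatial modes of gray-scale and colour images. For the $224\times224\times3$ images of \cite{RLNV}, $p/\rho=1/3$. A random $\mu$ allows the noise spectrum to vary between observations. Assumption~\ref{ass:signal} places the signal on the scale $\theta_i=O(n^{-1/2})$, where the transition occurs.

\section{Score estimator}\label{sec:est}

\subsection{Population-level methodology}

For a probability measure $\nu$ on $[0,\infty)$ and $\zeta\in\mathbb C\setminus[0,\infty)$, define
\begin{equation}\label{eq:Lambda}
g_\nu(\zeta)=\int\frac{\nu(ds)}{\zeta-s},\qquad
\Lambda_\nu(\zeta)=(1-\gamma)g_\nu(\zeta)^2+\gamma\zeta g_\nu(\zeta)^3 .
\end{equation}
Whenever $\nu$ is an empirical measure $\mu_Y$, we use $p/\rho$ in place of $\gamma$. The function $\Lambda_\nu$ describes the response of the singular vectors to a weak signal.

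\begin{lemma}\label{lem:response}
Let $u$ be uniform on the unit sphere of $\R^p$ and, independently, $z\sim\mathcal N(0,I_\rho/\rho)$. Put $Y_\epsilon=Y+\epsilon uz'$. If $p/\rho\to\gamma\in(0,\infty)$, then, uniformly in the fixed matrix $Y$ and in $|\zeta+1|\le1/2$,
\[
\frac12\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\E\{u'(\zeta I-Y_\epsilon Y_\epsilon')^{-1}u\}=\Lambda_{\mu_Y}(\zeta)+O(1/p).
\]
\end{lemma}

If there is a function $A_\nu\in L^2(\nu)$ such that
\[
\Lambda_\nu(\zeta)=\int\frac{A_\nu(s)}{\zeta-s}\,\nu(ds),
\]
we call it the \emph{spectral score} of $\nu$ and set $J(\nu)=\int A_\nu^2\,d\nu$. Otherwise we set $J(\nu)=\infty$. Since $\zeta^2\Lambda_\nu(\zeta)\to1$ as $\zeta\to-\infty$, the score has mean zero and $J(\nu)>0$. The constant in our threshold is
\[
J=\E J(\mu)\in(0,\infty].
\]

If $\nu$ has a density $\varrho$ and $J(\nu)<\infty$, Stieltjes inversion gives
\begin{equation}\label{eq:explicit}
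J(\nu)=\int\Big[2(1-\gamma)H(s)+\gamma s\{3H(s)^2-\pi^2\varrho(s)^2\}\Big]^2\varrho(s)\,ds,
\qquad H(s)=\mathrm{p.v.}\!\int\frac{\varrho(t)}{s-t}\,dt .
\end{equation}
At $\gamma=0$ this expression would be the free Fisher information of $\nu$.

The interpretation is the following. Under pure noise, a fixed direction is spread evenly over the left singular vectors of an observation. A signal of size $\theta$ in that direction multiplies its share near the eigenvalue $s$ by approximately $1+\theta A_\mu(s)$. This suggests giving those singular vectors the weight $A_\mu(s)$. The HOSVD gives them the weight $s$.

\subsection{Estimation of the spectral score}

Let $\phi_j(s)=(1+s)^{-j}$. Near $\zeta=-1$ we have $(\zeta-s)^{-1}=-\sum_{j\ge1}(\zeta+1)^{j-1}\phi_j(s)$. Accordingly, define $b_j(\nu)$ by
\[
\Lambda_\nu(\zeta)=-\sum_{j\ge1}(\zeta+1)^{j-1}b_j(\nu).
\]
By \eqref{eq:Lambda}, $b_j(\nu)$ is a polynomial in the integrals $\int\phi_i\,d\nu$, $i\le j$. It equals $\int\phi_jA_\nu\,d\nu$ when the score exists. We can therefore regress the score on $\phi=(\phi_1,\dots,\phi_K)'$ without knowing it. With $b=(b_1,\dots,b_K)'$, put
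\[
c(\nu)=\{\Cov_\nu(\phi)+I_K/K\}^{-1}b(\nu),\qquad J_K(\nu)=c(\nu)'b(\nu).
\]

\begin{lemma}\label{lem:JK}
Each $J_K$ is bounded and weakly continuous, and $J_K(\nu)\uparrow J(\nu)$. If $J(\nu)<\infty$, then $\nu$ has no atoms in $(0,\infty)$ and $\nu(\{0\})\in\{0,1-1/\gamma\}$.
\end{lemma}

We transform each observation into
\begin{equation}\label{eq:score}
a_K(Y)=\sum_{j=1}^Kc_j(\mu_Y)\,\{(I+YY')^{-j}\}^\circ ,
\end{equation}
where $B^\circ=B-p^{-1}\tr(B)I$ denotes the traceless part.

\subsection{Sample-level estimation}

Algorithm~\ref{alg} finds a candidate subspace from one part of the sample and counts its signal directions using the other part. Its only input besides the data is an error level.

\begin{algorithm}[ht]
\caption{Score estimator for the dimension of the $k$th mode}\label{alg}
\KwIn{normalized flattenings $Y_1,\dots,Y_n$ with $p\ge4$, and $\alpha\in(0,1)$}
\For{$K=2,\dots,p$ and $r=2,\dots,\lfloor p/2\rfloor$}{
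Let $\mathcal I$ index the last $\lfloor n/K\rfloor$ observations\;
Compute $M_1=\sum_{i\notin\mathcal I}a_K(Y_i)$ and $M_2=\sum_{i\in\mathcal I}a_K(Y_i)$\;
Let $V$ contain $r$ leading orthonormal eigenvectors of $M_1$\;
Compute the eigenvalues $\omega_1\ge\dots\ge\omega_r$ of $V'M_2V$\;
Set $t=20\big[p^{-1}\{r+\log(p^2/\alpha)\}\sum_{i\in\mathcal I}\|a_K(Y_i)\|^2\big]^{1/2}$\;
Set $\hat d(K,r)=\#\{j\le r/2:\ \omega_j-\omega_{r+1-j}>t\}$\;
}
Return $\hat d=\max_{K,r}\hat d(K,r)$\;
\end{algorithm}

\begin{theorem}\label{thm:level}
In Model~\eqref{eq:model}, $\Prob(\hat d>d)\le\alpha$ for every $n$, every $p\ge4$, every core and every tensor spherical noise.
\end{theorem}

Thus rejecting $d\le d_0$ when $\hat d>d_0$ gives a test of level $\alpha$. Assumptions~\ref{ass:noise} and~\ref{ass:signal} are not needed for this.

\subsection{Asymptotic properties of the score estimator}

From now on, $\alpha\to0$ and $\log(1/\alpha)=o(p)$. One possible choice is $\alpha=1/p$.

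\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold. If $d=0$ or $\liminf n\theta_d^2>1/J$, then $\Prob(\hat d=d)\to1$.
\end{theorem}

No relation between the growth rates of $n$ and $p$ is required.

\section{Optimality of the threshold}\label{sec:opt}

For the converse we assume that the noise contains some white noise, of arbitrarily small fixed variance.

\begin{assumption}\label{ass:gauss}
We have $\mathcal E=\mathcal W+\sigma\mathcal G$, where $\sigma>0$ is fixed, $\mathcal G$ has independent standard normal entries, and $\mathcal W$ is tensor spherical and independent of $\mathcal G$.
\end{assumption}

The law of $\mathcal W$ is otherwise arbitrary. Let $W$ and $G$ be the $k$-flattenings of $\mathcal W$ and $\mathcal G$, and let $f$ be the density of $\mathcal E_k$. Define a $p\times p$ matrix $F(X)$ and a second-order Fisher information $\mathcal J_n$ by
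\[
F(X)_{ij}=\frac{1}{pf(X)}\sum_{l=1}^\rho\frac{\partial^2f(X)}{\partial X_{il}\partial X_{jl}},
\qquad \mathcal J_n=\frac1p\,\E\|F(\mathcal E_k)^\circ\|_F^2 .
\]
Differentiating the Gaussian convolution gives
\begin{equation}\label{eq:F}
F(X)=(\sigma^2p)^{-1}\,\E(GG'-\rho I\mid\mathcal E_k=X).
\end{equation}

\begin{theorem}\label{thm:fisher}
Let $m\ge2$ be arbitrary, let Assumption~\ref{ass:gauss} hold, and let $p\to\infty$ with $p=O(\rho)$.
\begin{itemize}
\item[(i)] Suppose that $n/p\to\infty$, $\theta^2=O\{p/(n\rho)\}$ and $\limsup n\theta^2\mathcal J_n<1$. There is a core with $d=1$ and $\|Z\|_F^2=\theta$ such that the law of the sample, averaged over uniformly random loadings, is contiguous to its law under pure noise. Hence any estimator that is consistent under pure noise misses this signal with probability tending to one. One may take $d_j=p_j$ for $j\ne k$. If $m=2$, one may instead prescribe any dimension between $\kappa\rho$ and $\rho$ for the other mode, where $\kappa>0$ is fixed.
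\item[(ii)] Suppose that $n/(p\rho)\to\infty$, $\liminf p\mathcal J_n/\rho>0$, $d$ is fixed, and $\|Z\|_F^2\le C(n\mathcal J_n)^{-1/2}$ almost surely. If $\liminf n\theta_d^2\mathcal J_n>1$, then Algorithm~\ref{alg}, with $F(\sqrt\rho\,Y)^\circ$ in place of $a_K(Y)$, is consistent.
\end{itemize}
\end{theorem}

Part (ii) uses the noise density. That density could depend on fine features of the singular values, such as their spacings, which are invisible in $\mu$. The next theorem shows that such features contribute no information in the limit.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{ass:noise} and~\ref{ass:gauss} hold. Suppose that $WO$ has the law of $W$ for every orthogonal $\rho\times\rho$ matrix $O$, as is automatic when $m=2$. Then $\mathcal J_n\to J<\infty$.
\end{theorem}

The proof shows that the eigenvalues of $F(X)$ are differences of monotone functions of the singular values of $X$. This rules out oscillation on fine scales. Combining Theorems~\ref{thm:upper}, \ref{thm:fisher}(i) and~\ref{thm:limit} gives our main result.

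\begin{cor}\label{cor:main}
Let $m=2$ and $n/p\to\infty$, and let the noise satisfy Assumptions~\ref{ass:noise} and~\ref{ass:gauss}. For $\vartheta>0$, consider pure noise together with all signals that satisfy Assumption~\ref{ass:signal} and $\theta_d\ge\vartheta/\sqrt n$.
\begin{itemize}
\item[(i)] If $\vartheta^2J>1$, Algorithm~\ref{alg} is consistent for all of them.
\item[(ii)] If $\vartheta^2J<1$, no estimator is consistent for all of them, even if it knows the noise law and has unlimited computing time.
\end{itemize}
\end{cor}

\begin{remark}
For $m>2$, part (i) is unchanged, and part (ii) holds for all estimators based on $Y_1Y_1',\dots,Y_nY_n'$. Indeed, multiplying the $Y_i$ on the right by independent uniform orthogonal matrices preserves these products and reduces the problem to $m=2$.
\end{remark}

\section{Comparison with the HOSVD}\label{sec:ex}

\subsection{Relative efficiency}

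\begin{cor}\label{cor:hosvd}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold, let $\E\|Y\|^8+\E\|N\|^8$ be bounded, and suppose that $v_0=\E\Var_\mu(s)>0$. If $\limsup n\theta_i^2<v_0$, then $|e'u_i|\to0$ in probability, uniformly over the unit eigenvectors $e$ of $\sum_jY_jY_j'$. Moreover, $Jv_0\ge1$.
\end{cor}

The HOSVD therefore needs at least $Jv_0$ times the critical sample size before any of its eigenvectors correlates with a given signal direction.

\subsection{Examples}

\emph{Gaussian noise and its scale mixtures.} The Marchenko--Pastur law satisfies $\gamma\zeta g^2-(\zeta-1+\gamma)g+1=0$. Hence $\Lambda=\{(\zeta-1)g-1\}/\gamma$ and $A(s)=(s-1)/\gamma$, which recovers the usual threshold $\sqrt{\gamma/n}$. If the noise is multiplied by an independent random scale $\tau$, then $J=\E(\tau^{-4})/\gamma$ and $Jv_0=\E(\tau^4)\E(\tau^{-4})$.

\emph{A light-tailed example.} Let $p=\rho$ and $N=O+\sigma G/\sqrt p$, with $O$ uniform orthogonal and $\sigma<1/2$. The limit $\mu$ is deterministic, has mean $1+\sigma^2$ and variance $2\sigma^2+\sigma^4$, and is supported within $4\sigma+4\sigma^2$ of $1$. Expanding \eqref{eq:Lambda} at infinity gives $\int(s-1)^2A_\mu\,d\mu=1+3\sigma^2$. By the Cauchy--Schwarz inequality,
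\[
Jv_0\ge\frac{2\sigma^2}{(4\sigma+4\sigma^2)^4}\longrightarrow\infty\qquad(\sigma\to0).
\]
The gain is thus unbounded even when all noise matrices have asymptotically the same norm and spectrum.

\emph{Matrix Cauchy noise.} Let $N=G_1G_2^{-1}$ for independent square Gaussian matrices. Then $\mu$ is the law of a squared standard Cauchy variable, $g_\mu(-y^2)=-1/\{y(1+y)\}$, and $A_\mu(s)=(3s-1)/(1+s)^2$. With $s=\cot^2x$,
\[
J=\frac1\pi\int_0^\pi\sin^2x\,\sin^23x\,dx=\frac14 .
\]
Although this noise has no mean, signal eigenvalues above twice the standard Gaussian threshold suffice for consistency.

\section{Discussion}\label{sec:disc}

For matrices, Corollary~\ref{cor:main} gives the exact threshold and shows that ignorance of the noise law does not change it. For higher-order tensors, Theorem~\ref{thm:fisher} gives the threshold when the noise law is known. Whether it can always be attained adaptively remains open.

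The results have some limitations. The converse requires a Gaussian component and $n/p\to\infty$. It allows the other latent dimensions to be proportional to their ambient dimensions, and knowing that they are much smaller may lower the threshold. We assume a known location, and we prove consistency for signals on the critical scale. Finally, the constant in Algorithm~\ref{alg} is conservative. We have not studied the method numerically, and use at moderate dimensions would call for sharper calibration.

\begin{thebibliography}{99}\small
\bibitem{RLNV} U. Radoji\v{c}i\'c, N. Lietz\'en, K. Nordhausen and J. Virta, ``Order determination for tensor-valued observations using data augmentation,'' arXiv:2207.10423, 2022.
\bibitem{Dawid} A. P. Dawid, ``Spherical matrix distributions and a multivariate model,'' \emph{J. R. Stat. Soc. B}, vol. 39, 1977.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol. 33, 2005.
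\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin, ``Asymptotic power of sphericity tests for high-dimensional data,'' \emph{Ann. Statist.}, vol. 41, 2013.
\bibitem{HOSVD} L. De Lathauwer, B. De Moor and J. Vandewalle, ``A multilinear singular value decomposition,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 21, 2000.
\bibitem{BHH} G. Ben Arous, D. Z. Huang and J. Huang, ``Long random matrices and tensor unfolding,'' arXiv:2110.10210, 2021.
\bibitem{LCC} H. Lebeau, F. Chatelain and R. Couillet, ``A random matrix approach to low-multilinear-rank tensor approximation,'' \emph{J. Mach. Learn. Res.}, vol. 26, 2025.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{JCL} J. H. Jung, H. W. Chung and J. O. Lee, ``Detection problems in the spiked matrix models,'' arXiv:2301.05331, 2023.
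\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, vol. 111, 2012.
\bibitem{BCMS} J. Barbier, F. Camilli, M. Mondelli and M. S\'aenz, ``Fundamental limits in structured principal component analysis and how to reach them,'' \emph{Proc. Natl. Acad. Sci.}, vol. 120, 2023.
\bibitem{Chen26} Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma and H. Zhang, ``Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise,'' arXiv:2610.16797, 2026.
\bibitem{YSL} X. Yang, S. Sen and Y. M. Lu, ``Sharp spectral thresholds for multi-view spiked Wigner models,'' arXiv:2605.19894, 2026.
\bibitem{LuoLi16} W. Luo and B. Li, ``Combining eigenvalues and variation of eigenvectors for order determination,'' \emph{Biometrika}, vol. 103, 2016.
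\bibitem{LuoLi21} W. Luo and B. Li, ``On order determination by predictor augmentation,'' \emph{Biometrika}, vol. 108, 2021.
\bibitem{RV} U. Radoji\v{c}i\'c and J. Virta, ``Dimension estimation in PCA model using high-dimensional data augmentation,'' arXiv:2502.04220, 2025.
\bibitem{HP} M. Hallin and D. Paindaveine, ``Semiparametrically efficient rank-based inference for shape I,'' \emph{Ann. Statist.}, vol. 34, 2006.
\bibitem{YLZF} D. Yang, W. Liang, L. Zhou and L. Feng, ``Spatial-sign-based multilinear principal component analysis for tensor data,'' arXiv:2608.29862, 2026.
\bibitem{Voi} D. Voiculescu, ``The analogues of entropy and of Fisher's information measure in free probability theory, I,'' \emph{Comm. Math. Phys.}, vol. 155, 1993.
\bibitem{Hyv} A. Hyv\"arinen, ``Estimation of non-normalized statistical models by score matching,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
\bibitem{CRRY} F. Chen, S. Roch, K. Rohe and S. Yu, ``Estimating graph dimension with cross-validated eigenvalues,'' arXiv:2108.03336, 2021.
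\bibitem{Bru} M.-F. Bru, ``Diffusions of perturbed principal component analysis,'' \emph{J. Multivariate Anal.}, vol. 29, 1989.
\bibitem{BY} P. Bourgade and H.-T. Yau, ``The eigenvector moment flow and local quantum unique ergodicity,'' \emph{Comm. Math. Phys.}, vol. 350, 2017.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\end{thebibliography}

\appendix

\section{Notation and standard facts}\label{app:not}

The flattening $\mathcal A_j$ has the mode-$j$ fibres of $\mathcal A$ as its columns, and $\mathcal A\times_jB$ applies $B$ to these fibres. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Rotating the modes other than $k$ multiplies a $k$-flattening on the right by a Kronecker product of orthogonal matrices. We denote this group by $\mathbb G$. A \emph{score} is a map $a$ from $\R^{p\times\rho}$ to the traceless symmetric $p\times p$ matrices with $a(OY)=Oa(Y)O'$ for all orthogonal $O$.

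\begin{itemize}
\item[(F1)] An $L$-Lipschitz function of a uniform unit vector in $\R^l$ is sub-Gaussian with variance proxy $L^2/(l-1)$. An $L$-Lipschitz function of a uniform element of $SO(l)$, in the Frobenius metric, has variance proxy $CL^2/l$ \cite{Ledoux}.

\item[(F2)] For a uniform unit vector $u\in\R^p$ and symmetric $B,D$,
\[
\E\{(u'Bu)(u'Du)\}=\{\tr B\tr D+2\tr(BD)\}/\{p(p+2)\}.
\]
The even moments of a coordinate of $\sqrt p\,u$ are at most those of $\mathcal N(0,1)$.

\item[(F3)] The traceless symmetric matrices are irreducible under orthogonal conjugation. Thus, if such a random matrix $a$ has a conjugation invariant law and $w=\E\|a\|_F^2/\{(p+2)(p-1)\}$, then
\[
\E(aBa)=w\{\tr(B)I+B'-2B/p\},\qquad \E(a\langle a,D\rangle)=2wD^\circ
\]
for every $B$ and every symmetric $D$.

\item[(F4)] Let $S$ be a bounded random matrix independent of $(W,G)$, and let $\tilde S$ be an independent copy. The likelihood ratio of $G+S/\sigma$ with respect to $G$ is
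\[
\ell(G)=\E_S\exp\{\langle S,G\rangle/\sigma-\|S\|_F^2/(2\sigma^2)\}.
\]
Its Hermite component of degree $j$ has squared $L^2$ norm $\E\langle S,\tilde S\rangle^j/(\sigma^{2j}j!)$. The likelihood ratio of $\mathcal E_k+S$ with respect to $\mathcal E_k$ is $\E(\ell\mid\mathcal E_k)$.
\end{itemize}

\section{Proofs of technical results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Write $R=(\zeta I-YY')^{-1}$. Then
\begin{equation}\label{eq:lin}
\begin{pmatrix}\zeta I&Y\\Y'&I\end{pmatrix}^{-1}
=\begin{pmatrix}R&-RY\\-Y'R&I+Y'RY\end{pmatrix}.
\end{equation}
The right side is bounded uniformly in $Y$ and $|\zeta+1|\le1/2$, and the matrix being inverted is affine in $Y$. Therefore the derivatives of $R$ in $Y$ of any fixed order are uniformly bounded in operator norm. Derivatives in a rank-one direction have bounded rank. By Cauchy's formula, the same holds for each $\phi_j(YY')$.

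Put $y=Yz$, so that $Y_\epsilon Y_\epsilon'=YY'+\epsilon(uy'+yu')+\epsilon^2\|z\|^2uu'$. The coefficient of $\epsilon^2$ in the resolvent expansion of the quadratic form is
\[
(u'Ru)^2(\|z\|^2+y'Ry)+3(u'Ru)(u'Ry)^2 .
\]
With $g=g_{\mu_Y}(\zeta)$, we have $\E(y'Ry)=(p/\rho)(\zeta g-1)$ and $\E_z(u'Ry)^2=u'RYY'Ru/\rho=O(1/\rho)$. By (F2), $\E(u'Ru)^2=g^2+O(1/p)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:JK}]
Both $c$ and $J_K$ are smooth functions of $\gamma$ and the bounded moments $\int\phi_j\,d\nu$, $j\le2K$, because the inverted matrix is at least $I/K$. Also,
\[
J_K(\nu)=\max_{c\in\R^K}\{2c'b-\Var_\nu(c'\phi)-\|c\|^2/K\}.
\]
This increases to the supremum $J_\infty$ of $2c'b-\Var_\nu(c'\phi)$ over finitely supported $c$. The centered $\phi_j$ span a dense subspace of the mean-zero functions in $L^2(\nu)$. Hence $J_\infty=\int A_\nu^2\,d\nu$ if the spectral score exists. Conversely, if $J_\infty<\infty$, then $(c'b)^2\le J_\infty\Var_\nu(c'\phi)$. The Riesz theorem gives $A\in L^2(\nu)$ with $b_j=\int\phi_jA\,d\nu$ for all $j$, and $A$ is the spectral score by analytic continuation.

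If $J(\nu)<\infty$, then $|\Lambda_\nu(s+i\eta)|=O(1/\eta)$ as $\eta\downarrow0$. An atom at $s>0$ would give growth of order $\eta^{-3}$ in \eqref{eq:Lambda}. An atom of mass $w$ at zero gives growth of order $\eta^{-2}$ unless $(1-\gamma)w^2+\gamma w^3=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
The argument applies to any score $a$. Fix $K,r$ and condition on the observations outside $\mathcal I$. The event $\hat d(K,r)>d$ requires $d+1\le r/2\le p/4$ and $\omega_{d+1}-\omega_{r-d}>t$. Let $\mathbb V$ consist of the vectors in the range of $V$ that are orthogonal to $U$. It has codimension at most $d$ in that range. By the Courant--Fischer theorem, $\omega_{d+1}-\omega_{r-d}$ is at most the difference between the maximum and minimum of $x'M_2x$ over unit vectors $x\in\mathbb V$.

For $i\in\mathcal I$, replace $Y_i$ by $O_iY_i$, where the $O_i$ are independent and uniform among orthogonal matrices fixing the columns of $U$. This preserves the law of the sample and the value of $t$. Condition also on the original $Y_i$. For a unit vector $x\in\mathbb V$, the mean of $x'M_2x$ does not depend on $x$. By (F1), its variance proxy is at most
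\[
s^2=\frac{16}{3p}\sum_{i\in\mathcal I}\|a(Y_i)\|^2 .
\]
If $s=0$, the event is empty. Otherwise take a $1/4$-net of the unit sphere of $\mathbb V$ with at most $9^r$ points. The supremum of the absolute value of a quadratic form is at most twice its maximum on the net. Therefore
\[
\Prob\{\hat d(K,r)>d\}\le2\cdot9^r\exp\{-t^2/(32s^2)\}
=2\cdot9^r\exp\big[-\tfrac{75}{32}\{r+\log(p^2/\alpha)\}\big]\le2\alpha/p^2 .
\]
There are at most $p^2/2$ pairs $(K,r)$.
\end{proof}

The following auxiliary result will be applied to three different scores.

\begin{lemma}\label{lem:general}
Let $n,p\to\infty$ with $d\ge1$ fixed. Suppose that a sequence of scores satisfies, for some $v\ge0$ and $T=\mathrm{diag}(\tau_1,\dots,\tau_d)$ with $\tau_1\ge\dots\ge\tau_d\ge0$,
\begin{itemize}
\item[(S1)] $\E\|a(Y)\|^4=O(1)$;
\item[(S2)] $\sup_{\|B\|\le1}\|\E\{a(Y)Ba(Y)\}-vp^{-1}\tr(B)I\|\to0$;
\item[(S3)] $\|\sqrt n\,\E a(Y)-UTU'\|\to0$.
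\end{itemize}
Then the following hold.
\begin{itemize}
\item[(i)] If $\tau_i^2<v$, then $|e'u_i|\to0$ in probability, uniformly over the unit eigenvectors $e$ of $\sum_ja(Y_j)$.
\item[(ii)] If $K$ is fixed and $(1-1/K)\tau_d^2>v$, then Algorithm~\ref{alg} with this score satisfies $\Prob\{\hat d(K,\lfloor\delta p\rfloor)\ge d\}\to1$ for some $\delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\xi_j=a(Y_j)-\E a(Y)$. Since $\|\E a(Y)\|\to0$, (S2) also holds for $\xi_j$. It extends to complex $B$ by linearity. Taking $B$ of rank one gives
\begin{equation}\label{eq:small}
\sup_{\|x\|,\|y\|\le1}\E|x'\xi_jy|^2\to0 .
\end{equation}
Let $M=n^{-1/2}\sum_ja(Y_j)$ and $R=(\zeta I-M)^{-1}$, where $\mathrm{Im}\,\zeta>0$. Define $R_j$ by deleting $n^{-1/2}\xi_j$ from $M$. Then $R_j$ is independent of $\xi_j$, and
\[
R=R_j+n^{-1/2}R_j\xi_jR_j+O(\|\xi_j\|^2/n).
\]
The Efron--Stein inequality, (S1) and \eqref{eq:small} show that $\Var(x'Ry)\to0$ uniformly over unit vectors. In particular, $\Var(p^{-1}\tr R)\to0$. With $h_n=p^{-1}\E\tr R$, the same expansion and (S2) give, in operator norm,
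\[
(\zeta I-\E M)\E R=I+\sqrt n\,\E(\xi_1R)=I+\E(\xi_1R_1\xi_1R_1)+o(1)=I+vh_n\E R+o(1).
\]
As $\mathrm{Im}\,h_n<0$, we obtain $\E R=\{(\zeta-vh_n)I-UTU'\}^{-1}+o(1)$. Taking traces shows that $h_n$ converges to the solution of $h=1/(\zeta-vh)$ with negative imaginary part. Thus the empirical spectrum of $M$ converges in probability to the semicircle law on $[-2\sqrt v,2\sqrt v]$, and
\begin{equation}\label{eq:spike}
U'RU\to\mathrm{diag}\{h/(1-\tau_ih)\}\quad\text{in probability}.
\end{equation}
If $\tau_i^2<v$, the $i$th limit is bounded, because $|h|\le v^{-1/2}$. The corresponding measure has no atoms, so the largest atom of the spectral measure of $M$ at $u_i$ tends to zero. This proves (i). If $\tau_i^2>v$, the limiting measure has an atom of mass $1-v/\tau_i^2$ at $\tau_i+v/\tau_i>2\sqrt v$.

For (ii), apply this to the training sample, with $T$ replaced by $(1-1/K)^{1/2}T$. Only $o_P(p)$ of its normalized eigenvalues exceed any fixed number above $2\sqrt v$. Hence \eqref{eq:spike} gives $\beta>0$ such that, for every fixed $\delta\in(0,1/2)$ and $r=\lfloor\delta p\rfloor$, we have $U'VV'U\succeq\beta I$ with probability tending to one.

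On this event, the range $\mathbb V_+$ of $VV'U$ has dimension $d$, and its unit vectors satisfy $\|U'x\|^2\ge\beta$. Choose a $d$-dimensional subspace $\mathbb V_-$ of the range of $V$ that is orthogonal to $U$. Both subspaces are independent of $M_2$. By (S3) and \eqref{eq:small}, on each of them the quadratic form of $|\mathcal I|^{-1/2}M_2$ differs from that of $K^{-1/2}UTU'$ by $o_P(1)$. The Courant--Fischer theorem gives
\[
|\mathcal I|^{-1/2}(\omega_d-\omega_{r+1-d})\ge\beta\tau_d/\sqrt K-o_P(1).
\]
By (S1), $|\mathcal I|^{-1/2}t\le C\sqrt\delta$ with probability tending to one, where $C$ does not depend on $\delta$. A small enough $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:level}, it suffices to show $\Prob(\hat d\ge d)\to1$ for $d\ge1$. Passing to subsequences, assume $\sqrt n\theta_i\to\vartheta_i$. By Lemma~\ref{lem:JK}, we can fix $K$ such that $\bar J=\E J_K(\mu)$ satisfies $(1-1/K)\vartheta_d^2\bar J>1$. Write $a=a_K$.

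By \eqref{eq:lin} and the smoothness of the coefficients, $a$ and its first three derivatives are uniformly bounded. This gives (S1), and $\|a(Y)-a(N)\|\to0$ in $L^2$. Applying (F3) to $a(N)$ gives (S2) with
\[
v=\E\Var_\mu\{c(\mu)'\phi\}\le\bar J .
\]

For (S3), fix $Z$ and expand in $Z$. The linear term has mean zero, since $a$ is even and $N$ is symmetric. Thus
\[
\E_Na(N+Z)=Q(Z)+O(\|Z\|^3),\qquad Q(Z)=\tfrac12\E_N\nabla^2a(N)[Z,Z].
\]
The quadratic map $Q$ is invariant under right multiplication by $\mathbb G$. Averaging $Z_{il}Z_{jh}$ over that group gives $(ZZ')_{ij}\delta_{lh}/\rho$, so $Q(Z)$ is linear in $ZZ'$. It is also traceless and equivariant. By irreducibility, $Q(Z)=\beta_n(ZZ')^\circ$ for a scalar $\beta_n$.

To find $\beta_n$, take $Z=uz'$ as in Lemma~\ref{lem:response}, so that $\E\{u'Q(uz')u\}=(1-1/p)\beta_n$. In this rank-one direction, the first and second derivatives of $\int\phi_j\,d\mu_N$ are $O(\|z\|/p)$ and $O(\|z\|^2/p)$. Differentiating the coefficients or the subtracted traces in \eqref{eq:score} therefore contributes $O(1/p)$. Lemma~\ref{lem:response} and Cauchy's formula yield
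\[
\beta_n=\E\{c(\mu_N)'b(\mu_N)\}+O(1/p)\to\bar J .
\]
Since $\E\|Z\|^3=O(n^{-3/4})$, (S3) holds with $\tau_i=\bar J\vartheta_i$. Finally, $(1-1/K)\tau_d^2>\bar J\ge v$, and Lemma~\ref{lem:general}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
(i) Let $u$ be uniform on the unit sphere. Take $\Pi=I_\rho$ and $\kappa=1$, or, when $m=2$, let $\Pi$ be an independent uniformly random projection of the prescribed rank. Given $(u,\Pi)$, the unnormalized signals are $uz_i'$, with the $z_i$ independent and uniform on the sphere of radius $\sqrt{\theta\rho}$ in the range of $\Pi$. Put
\[
D=\rho\Pi/\tr\Pi,\qquad \epsilon=\theta^2\rho/\sigma^4=O(p/n)=o(1).
\]
Let $\ell_{u,D}$ and $L_{u,D}=\E(\ell_{u,D}\mid\mathcal E_k)$ be the likelihood ratios in (F4). The odd Hermite components of $\ell_{u,D}$ vanish. By (F2), the component of degree $2j$ has squared norm at most $\{\epsilon/(2\kappa)\}^j/j!$, and
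\begin{equation}\label{eq:ell}
\E(\ell_{u,D}\ell_{\tilde u,D})\le\exp\{\epsilon q^2/(2\kappa)\},\qquad q=u'\tilde u .
\end{equation}
Conditional expectation contracts $L^2$. Consequently
\begin{equation}\label{eq:L}
L_{u,D}=1+H_{u,D}+O_{L^2}(\epsilon),\qquad
H_{u,D}=\frac{\theta}{2\sigma^2}\E(u'GDG'u-\tr D\mid\mathcal E_k)=O_{L^2}(\sqrt\epsilon).
\end{equation}

Expand the even functions $u\mapsto L_{u,D}$ and $u\mapsto L_{u,\tilde D}$ in spherical harmonics. Let $\alpha_l$ be the expected inner product of their components of degree $l$. Left sphericity and the addition formula give
\[
\E(L_{u,D}L_{\tilde u,\tilde D})=\sum_{l\ \mathrm{even}}\alpha_lP_l(q),
\]
where $P_l$ is the Gegenbauer polynomial of the sphere, normalized by $P_l(1)=1$. Laplace's formula states that $P_l(q)=\E(q+i\sqrt{1-q^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform unit vector in $\R^{p-1}$. Hence $|P_l(q)|\le q^2+1/(p-1)$ for $l\ge2$.

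By \eqref{eq:ell} and the Cauchy--Schwarz inequality, $\alpha_0\le1+O(\epsilon/p)=1+O(1/n)$. By \eqref{eq:L},
\[
\sum_{l\ge2}|\alpha_l|\le|\mathcal B(D,\tilde D)|+O(\epsilon^{3/2}),\qquad
\mathcal B(D,\tilde D)=\E\Cov_u(H_{u,D},H_{u,\tilde D}).
\]
Equation \eqref{eq:F} gives $H_{u,I}=p\theta\,u'Fu/2$, so (F2) implies $\mathcal B(I,I)\le p\theta^2\mathcal J_n/2$.

If $m=2$, then $\mathcal B$ is a positive semidefinite, conjugation invariant bilinear form on symmetric $\rho\times\rho$ matrices. For traceless $B$, contraction gives $\mathcal B(B,B)\le\epsilon\|B\|_F^2/(2\rho)$. Irreducibility therefore yields
\[
|\mathcal B(D,\tilde D)|\le\mathcal B(I,I)+\epsilon|\Delta|/2,\qquad \Delta=\langle D-I,\tilde D-I\rangle/\rho .
\]
This also holds trivially if $\Pi=I$. For independent $D,\tilde D$, the variable $\Delta$ is bounded, has mean zero given $\tilde D$, and is $O(\rho^{-1/2})$-Lipschitz in the rotation defining $D$. By (F1), $\Prob(|\Delta|>\delta)\le2e^{-c\delta^2\rho^2}$.

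Since $n\epsilon=O(p)$ and $n\epsilon^{3/2}=o(p)$, there are fixed $\delta,\eta>0$ such that $n\sum_{l\ge2}|\alpha_l|\le(1-\eta)p/2$ on $\{|\Delta|\le\delta\}$, for large $n$. The same sum is always $O(p)$. The second moment of the likelihood ratio of the whole sample is thus
\[
\E_{u,\tilde u,D,\tilde D}\{\E(L_{u,D}L_{\tilde u,\tilde D})\}^n
\le C\,\E e^{(1-\eta)pq^2/2}+2e^{Cp-c\delta^2\rho^2}\le C\eta^{-1/2}+o(1),
\]
where we used (F2). A bounded second moment implies contiguity by the Cauchy--Schwarz inequality.

(ii) The algorithm is unchanged by rescaling its score, so take $a(Y)=F(\sqrt\rho\,Y)^\circ/\sqrt{\mathcal J_n}$. Then $\E\|a(N)\|_F^2=p$. The norm $\|GG'-\rho I\|/\sqrt{p\rho}$ has bounded moments of every order, so \eqref{eq:F} gives $\E\|a(N)\|^8=O(1)$.

Multiply the signal $S=\sqrt\rho\,Z$ on the right by an independent uniform element of $\mathbb G$. This does not change the law of $a(Y)$. The new signal is symmetric and has covariance $\Theta\otimes I_\rho$. The assumptions give
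\[
|\langle S,\tilde S\rangle|\le C\sqrt{p\rho/n}\to0,\qquad \E\langle S,\tilde S\rangle^2=\rho\|\Theta\|_F^2=O(p/n).
\]
By (F4),
\[
\ell=1+\langle\Theta,GG'-\rho I\rangle/(2\sigma^2)+\ell_*,\qquad \E\ell_*^2=o(p/n).
\]
In particular, $\ell\to1$ in $L^2$. Changing measure and using (F3) proves (S1) and (S2) with $v=1$. For a unit vector $x$, (F2) gives $\E\{x'a(N)x\}^2=2/(p+2)$, so $\|\E\{a(N)\ell_*\}\|=o(n^{-1/2})$. Finally, \eqref{eq:F} and (F3) give
\[
\E a(Y)=\frac p2\E\{a(N)\langle\Theta,F(\mathcal E_k)\rangle\}+o(n^{-1/2})
=\frac{p^2\sqrt{\mathcal J_n}}{(p+2)(p-1)}\Theta^\circ+o(n^{-1/2}).
\]
Along subsequences, (S3) holds with $\tau_i=\lim\sqrt{n\mathcal J_n}\,\theta_i>1$. Apply Lemma~\ref{lem:general}(ii) with a large fixed $K$, and the proof of Theorem~\ref{thm:level}.
\end{proof}

The proof of Theorem~\ref{thm:limit} rests on the following exact property of the posterior distribution of $W$.

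\begin{lemma}\label{lem:mono}
Let the law of $W$ be invariant under left and right orthogonal multiplication, and let $X=W+\sigma G$. Suppose that $X=\sum_jx_je_jf_j'$ has full rank and distinct positive singular values $x_1>x_2>\cdots$. If $p>\rho$, complete the $e_j$ to a basis and set $x_j=m_j=0$ for $j>\rho$. Then
\[
\E(W\mid X)=\sum_{j\le p\wedge\rho}m_je_jf_j',\qquad \E(WW'\mid X)=\sum_{j\le p}w_je_je_j',
\]
where both $(m_j)$ and $(w_j)$ are nonnegative and nonincreasing, and $w_j$ is constant for $j>\rho$.
\end{lemma}

\begin{proof}
The posterior has density proportional to $\exp\{\langle X,W\rangle/\sigma^2-\|W\|_F^2/(2\sigma^2)\}$ with respect to the prior, so all its moments exist. It is invariant under the orthogonal transformations fixing $X$. These include the sign changes of each pair $(e_j,f_j)$ and the rotations of the null spaces, which gives the stated forms.

The map $X\mapsto\E(W\mid X)$ is the gradient of a convex function and hence is monotone. Comparing $X$ with the matrix obtained by exchanging $x_j$ and $x_l$, and using equivariance, gives $(m_j-m_l)(x_j-x_l)\ge0$. Changing the sign of $x_j$ gives $m_j\ge0$.

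For the ordering of the $w_j$, conditioning on the singular values of $W$ reduces the claim to a prior that is uniform on the orbit of a fixed matrix $W_0$. The posterior moments are continuous in $W_0$ and $X$. We may therefore assume that $W_0$ has full rank and distinct singular values, and prove the claim for almost every $X$.

Let $X_t=W_0+B_t$, $0\le t\le\sigma^2$, where $B_t$ has independent Brownian entries. Write $s_1(t)\ge\dots\ge s_p(t)$ for the eigenvalues of $X_tX_t'$. Apart from the permanent zeros when $p>\rho$, they never collide: the exceptional matrices form an algebraic set of codimension at least two, which Brownian motion avoids. Put $z_j(t)=\|W_0'e_j(t)\|^2$. For $j>\rho$, replace this by its average over the null space of $X_t'$.

In the current eigenbasis, the upper triangular entries of the martingale part of $d(X_tX_t')$ are uncorrelated. The entry $(j,l)$, $j\ne l$, has variance $(s_j+s_l)\,dt$, and the drift is scalar. Second-order perturbation of the spectral projections and It\^o's formula give, as in \cite{Bru,BY},
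\begin{equation}\label{eq:flow}
dz_j=\sum_lc_{jl}(z_l-z_j)\,dt+dM_j,\qquad c_{jl}=\frac{s_j+s_l}{(s_j-s_l)^2},
\end{equation}
where $c_{jl}=0$ if $s_j=s_l$, and $dM_j=\langle\nabla z_j,dB_t\rangle$.

We next condition on the whole eigenvalue path. Stop $M_j$ when some $c_{il}$ first reaches a given level. The stopping time is determined by that path, and the stopped martingale is bounded. Let $\Phi$ be a product of bounded functions of the eigenvalues at finitely many times. Between these times, the martingale $\E(\Phi\mid B_{t'},\,t'\le t)$ is a past factor times a smooth, orthogonally invariant function of $X_t$. The gradient of this function has the form $\sum_ih_ie_if_i'$. Moving $X_t$ in such a direction leaves its spectral projections unchanged, so the gradient is orthogonal to $\nabla z_j$. The two martingales thus have zero covariation, and the stopped $M_j$ is uncorrelated with $\Phi$. By a monotone class argument, it has conditional mean zero given the eigenvalue path.

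Letting the stopping level increase, we find that the conditional means $y_j$ of $z_j$ solve
\[
\dot y_j=\sum_lc_{jl}(y_l-y_j),\qquad y_j(0)=s_j(0).
\]
The differences $\delta_j=y_j-y_{j+1}$, $j\le(p-1)\wedge\rho$, also solve a linear system. For $i\ne j$, the coefficient of $\delta_i$ in $\dot\delta_j$ is
\[
\sum_{l\le i}(c_{jl}-c_{j+1,l})\quad\text{if }i<j,\qquad
\sum_{l>i}(c_{j+1,l}-c_{jl})\quad\text{if }i>j .
\]
These coefficients are nonnegative, because $(s+s_l)/(s-s_l)^2$ increases as $s\ge0$ approaches $s_l$ from either side. A linear system with nonnegative off-diagonal coefficients preserves nonnegativity. Hence $y_j\ge y_{j+1}$ at time $\sigma^2$.

By invariance, $w_j$ is the conditional mean of $z_j(\sigma^2)$ given the final eigenvalues. Averaging over paths completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $X=\mathcal E_k$, and now let $s_j=x_j^2/\rho$. Since $\sigma G=X-W$, equation \eqref{eq:F} and Lemma~\ref{lem:mono} show that $F(X)$ has eigenvectors $e_j$ and eigenvalues
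\begin{equation}\label{eq:An}
A_n(s_j)=\frac{\rho}{\sigma^4p}\Big(s_j-\frac{2m_jx_j}{\rho}+\frac{w_j}{\rho}-\sigma^2\Big).
\end{equation}
Let $\Omega_n$ be the event $\E(\|G\|^2\mid X)\le C\rho$. For a large enough constant, its probability tends to one. On $\Omega_n$, the function $A_n$ is uniformly bounded, and $m_j\le\sqrt{w_j}\le x_j+\sigma\sqrt{C\rho}$. Thus $m_jx_j/\rho$ and $w_j/\rho$ are nondecreasing functions of $s_j$, bounded by a constant times $1+s_j$.

\emph{Weak identification of the score.} For $|\zeta+1|\le1/2$, put
\[
R=(\zeta I-NN')^{-1},\qquad B=GG'-\rho I,\qquad \Psi=\tr(BR)/(\sigma^2p^2).
\]
Conditionally on $W$, the Gaussian Poincar\'e inequality and \eqref{eq:lin} show that $\Psi$ and $p^{-1}\tr R$ have variances $O(p^{-2})$, uniformly in $W$. Integrate by parts twice in $G$, average over a uniform unit vector $u$, and apply Lemma~\ref{lem:response}. This gives
\[
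\E\{(u'Bu)(u'Ru)\mid W\}=2\sigma^2\E\{\Lambda_{\mu_N}(\zeta)\mid W\}+O(1/p).
\]
By (F2), the left side equals $2\sigma^2\E(\Psi\mid W)+O(1/p)$. Here $\E(\tr B\tr R\mid W)=O(p)$, because $\tr B$ is centered with variance $2p\rho$. It follows that $\Psi-\Lambda_{\mu_N}(\zeta)\to0$ in $L^2$, uniformly in $\zeta$. Conditioning on $X$ and applying Cauchy's formula yields, for each $j$,
\begin{equation}\label{eq:weak}
\int\phi_jA_n\,d\mu_N-b_j(\mu_N)\to0\quad\text{in probability}.
\end{equation}

\emph{Convergence of the squared norm.} First consider a deterministic sequence of realizations in $\Omega_n$ for which $\mu_N\to\nu$ weakly and all the differences in \eqref{eq:weak} tend to zero. Any weak limit of $A_n\,d\mu_N$ has a bounded density with respect to $\nu$, and its Cauchy transform is $\Lambda_\nu$. Therefore $A_n\,d\mu_N\to A_\nu\,d\nu$ and $J(\nu)<\infty$.

By Lemma~\ref{lem:JK}, $\nu$ has no positive atoms and $\nu(\{0\})\le(1-1/\gamma)_+$. Since $\mu_N(\{0\})=(1-\rho/p)_+$, the portmanteau theorem forces $\mu_N(\{0\})\to\nu(\{0\})$. The restrictions of $\mu_N$ to $(0,\infty)$ thus converge weakly to an atomless measure.

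Extend the two monotone functions in \eqref{eq:An} monotonically to $[0,\infty)$ with the same bound, and truncate the resulting extension of $A_n$ at its uniform bound. By Helly's theorem, every subsequence has a further subsequence along which these functions converge pointwise. Call the limit of $A_n$ along it $A$. Monotonicity gives $A_n(s_n)\to A(s)$ whenever $s_n\to s$, except for $s$ in a countable set. Treating the atom at zero separately, we obtain
\[
A_n\,d\mu_N\to A\,d\nu,\qquad \int A_n^2\,d\mu_N\to\int A^2\,d\nu .
\]
Hence $A=A_\nu$ almost everywhere with respect to $\nu$. As $A_\nu$ has mean zero, $p^{-1}\|F(X)^\circ\|_F^2\to J(\nu)$.

To return to random matrices, apply Skorokhod's representation, along subsequences, jointly to $\mu_N$, the differences in \eqref{eq:weak}, the indicator of $\Omega_n$, and $p^{-1}\|F(X)^\circ\|_F^2$. The deterministic result shows that the last variable converges in distribution to $J(\mu)$. By \eqref{eq:F}, it has bounded moments of every order. Its expectation therefore converges to $J<\infty$.
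\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hosvd}]
Use the score $a(Y)=(YY')^\circ$, for which $\E a(Y)=\Theta^\circ$. The moment assumptions give (S1), $\|a(Y)-a(N)\|\to0$ in $L^2$, and $p^{-1}\E\|a(N)\|_F^2\to v_0$. By (F3), (S2) holds with $v=v_0$. Along subsequences, (S3) holds with $\tau_i=\lim\sqrt n\theta_i$. Lemma~\ref{lem:general}(i) proves the first claim.

If $\nu$ has finite variance and $J(\nu)<\infty$, then $\zeta^2\Lambda_\nu(\zeta)\to1$ and dominated convergence give $\int sA_\nu\,d\nu=1$. By the Cauchy--Schwarz inequality, $J(\nu)\ge1/\Var_\nu(s)$. Jensen's inequality now gives $J\ge1/v_0$.
\end{proof}

\end{document}
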